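\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\title{Locally Repairable Codes: A Sharper Distance Bound,\\
Exact When the Remainders Are Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally repairable code stores $M$ bits on $n$ nodes of $\alpha$ bits each, so that
every node is a function of $r$ others. Write $\lceil M/\alpha\rceil=k=k_1r-k_2$ and
$n=n_1(r+1)-n_2$, with $0\le k_2<r$ and $0\le n_2\le r$. Papailiopoulos and Dimakis
proved that the distance is at most $d^*=n-k-k_1+2$, and that $d^*$ is attained when
$n_2=0$. They asked what happens at other lengths.

In the nontrivial range $r<k\le n-n_1$, we give an explicit function $E$ such that no
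code, linear or nonlinear, attains $d^*$ when $n_2>E(n_1,k_1,k_2)$. If $\alpha\ge 2n$,
and either $k_2\ge(k_1-2)\binom{k_1}{2}$ or $n_2\ge(n_1-2)\binom{n_1}{2}$, this is the
only obstruction, and the largest distance is determined exactly. For $r\gg n^{3/4}$ this
covers every file size at almost every length. The proof solves Tur\'an's problem for
integer-weighted graphs exactly, for all parameters. F\"uredi and K\"undgen had solved
that problem up to a linear error term in general, and exactly in many cases.
\end{abstract}

\section{Introduction}

A coded storage system must survive many simultaneous failures, and it must replace a
single failed node cheaply. The first requirement is measured by the minimum distance $d$.
The second is measured by the locality $r$, the number of nodes read during a repair.

Gopalan \emph{et al.}~\cite{GHSY} found the trade-off between the two for scalar linear
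codes. Papailiopoulos and Dimakis~\cite{PD} proved that every code of length $n$, file
size $M$ and symbol size $\alpha$ satisfies
\begin{equation}\label{eq:PD}
d\le d^*:=n-\left\lceil\frac{M}{\alpha}\right\rceil-\left\lceil\frac{M}{r\alpha}\right\rceil+2 .
\end{equation}
They attained this bound when $(r+1)\mid n$, and left the other lengths open. Distance
$d^*-1$ is always available over a large field (see \cite{TB,Kh}). The problem is
therefore to decide between two values.

For linear codes, Song \emph{et al.}~\cite{SDYL} settled several ranges of parameters,
and Prakash, Lalitha and Kumar~\cite{PLK} gave a recursive upper bound. Wang and
Zhang~\cite{WZ} found the answer for small locality, including all $r\le\sqrt n-1$.
Khabbazian~\cite{Kh} showed that the linear problem is equivalent to a Tur\'an problem:
how many edges can a multigraph on $N$ vertices have, if any $\kappa$ vertices span at
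most $\rho$ edges? He solved further cases, such as $\kappa=2$ and $\rho<\kappa-1$. He
also related the case $\rho=\kappa-1$ to the open problem of the densest graphs of given
girth, so a formula for all parameters is not to be expected.

The Tur\'an problem had been studied earlier by Bondy and Tuza~\cite{BT} and by F\"uredi
and K\"undgen~\cite{FK}. The latter allowed arbitrary integer weights, and determined the
maximum as $\theta\binom N2+O(N)$ for an explicit $\theta=\theta(\kappa,\rho)$. They
obtained the same estimate for multigraphs when $\rho>\kappa^3$, and exact values in many
cases. Deciding between $d^*$ and $d^*-1$ at every length requires the exact maximum.

\medskip\noindent
{\bf Our Contributions:} We find the exact integer-weighted maximum for all $N,\kappa,\rho$,
and use it to sharpen both the bound and the achievability theorem of \cite{PD}. We need
two definitions.

\begin{defin}[\cite{PD}]
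An $(n,r,d,M,\alpha)$-LRC encodes $M$ bits into $n$ symbols of $\alpha$ bits, has minimum
distance $d$, and has each symbol equal to a function of at most $r$ other symbols.
The encoding need not be linear.
\end{defin}

Throughout the paper we write
\[
k=\lceil M/\alpha\rceil=k_1r-k_2\quad(0\le k_2<r),\qquad
n=n_1(r+1)-n_2\quad(0\le n_2\le r),
\]
so that $d^*=n-k-k_1+2$. No code exists when $k>n-n_1$ (see Section~\ref{sec:graph}).
If $k\le\min\{r,n-n_1\}$, an MDS code attains \eqref{eq:PD}. The range of interest is
thus $r<k\le n-n_1$, where $2\le k_1\le n_1$.

\begin{defin}[Threshold]\label{def:E}
Let $N\ge\kappa\ge2$ and $\rho\ge0$ be integers. Let $\theta$ be the least real number
with $\sum_{i=1}^{\kappa-1}(\lfloor i\theta\rfloor+1)>\rho$. It is rational, and we let
$p\ge1$ be its denominator in lowest terms. Put
\[
T(m)=\sum_{i=0}^{m-1}\bigl(\lfloor i\theta\rfloor+1\bigr),\quad
j=T(\kappa)-1-\rho,\quad
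X=\left\lfloor\frac{\kappa-1}{p}\right\rfloor,\quad
\lambda=\left\lfloor\frac Xj\right\rfloor,\quad
g=\left\lceil\frac Np\right\rceil,
\]
and define
\[
E(N,\kappa,\rho)=T(N)-j-\min\left\{\left\lceil\frac{g-X}{\lambda}\right\rceil,\
\max\{1,\ g-2(X-j)-1\}\right\}.
\]
\end{defin}

\noindent{\it 1) A sharper bound on the distance:}
\begin{theo}\label{th:bound}
Let $r<k\le n-n_1$. If $n_2>E(n_1,k_1,k_2)$, then every $(n,r,d,M,\alpha)$-LRC has
$d\le d^*-1$.
\end{theo}

\noindent{\it 2) Achievability when one of the remainders $k_2,n_2$ is large:}
\begin{theo}\label{th:achieve}
Let $r<k\le n-n_1$ and $\alpha\ge2n$. Suppose that
\begin{equation}\label{eq:range}
k_2\ge(k_1-2)\binom{k_1}{2}\qquad\text{or}\qquad n_2\ge(n_1-2)\binom{n_1}{2}.
\end{equation}
Then the largest $d$ for which an $(n,r,d,M,\alpha)$-LRC exists is $d^*$ if
$n_2\le E(n_1,k_1,k_2)$, and is $d^*-1$ otherwise.
\end{theo}

There is no further restriction on the rate. Of the $r+1$ lengths with a given $n_1$,
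fewer than $n_1^3/2$ fail the second condition in \eqref{eq:range}. This fraction
vanishes when $r/n^{3/4}\to\infty$, so the theorem treats the opposite end of the range
from \cite{WZ}.

\medskip
\noindent{\it 3) Explicit optimal overlaps between repair groups:}
\begin{theo}\label{th:turan}
Let $N\ge\kappa\ge2$ and $\rho\ge0$ be integers. Give the pairs of an $N$-set integer
weights, so that the pairs inside any $\kappa$-subset have total weight at most $\rho$.
The largest possible total weight is $E(N,\kappa,\rho)$. It is attained by an explicit
weighting, which is nonnegative if $\rho\ge(p+j-2)\binom\kappa2$, and in particular if
$\rho\ge(\kappa-2)\binom\kappa2$.
\end{theo}

The slope $\theta$, the use of floor sums, and the idea of nesting Tur\'an-type graphs
are due to F\"uredi and K\"undgen. We have not matched their exact cases against our
formula one by one, and we claim no novelty for the values they give. What is new is an
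exact formula valid in every case. Its proof rests on Lemma~\ref{lem:parts} and
Proposition~\ref{prop:upper}. The passage between codes and graphs
(Lemmas~\ref{lem:graph} and~\ref{lem:code}) adapts \cite{PD,WZ,Kh}, and is included for
completeness.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bound} proves
Theorem~\ref{th:bound} and the upper bound in Theorem~\ref{th:turan}.
Section~\ref{sec:achieve} turns multigraphs into codes. Section~\ref{sec:explicit}
constructs the optimal weightings.

\section{Preliminaries}\label{sec:prelim}

The file is uniform on $\mathbb F_2^M$, and $Y_1,\dots,Y_n$ are the coded symbols. As in
\cite{PD}, we use $H(Y_i)\le\alpha$ and
\[
d=n-\max\{|S|:\ S\subseteq[n],\ H(Y_S)<M\}.
\]
The repair group $\Gamma(i)$ consists of $i$ and the indices of the at most $r$ symbols
that determine $Y_i$.

Fix $\kappa$, $\rho$ and the quantities of Definition~\ref{def:E}. As a function of a
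real variable, the sum that defines $\theta$ is a nondecreasing right-continuous step
function. At $\theta$ it jumps by $X$, to the value $\rho+j$. Hence $1\le j\le X$. Its
left limit at an integer $a$ is $a\binom\kappa2$, so
\begin{equation}\label{eq:theta}
\rho\ge a\binom\kappa2\quad\Longrightarrow\quad\theta\ge a .
\end{equation}
Put
\[
W=X-j,\qquad \mu=\lambda-1,\qquad \tau=X-\lambda j,\qquad
\Lambda(c)=\max\{\mu c+\tau,\ 2W+1-j\}.
\]
Then $0\le\tau<j$ and $W=\mu j+\tau<\lambda j$. The function $\Lambda$ is nondecreasing.
Also $\Lambda(c)\ge W$ for every integer $c$: use the first term if $\mu=0$, and the
second otherwise.

For an integer weighting $w$, let $w(S)$ be the weight inside $S$. For disjoint sets, let
$w(S,S')$ be the weight between them. We write $S+v$ and $S-v$ for adding and deleting
an element.

\begin{defin}[Deficit]
The deficit of a vertex set $S$ is $f(S)=T(|S|)-w(S)$. Its scaled size is
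$\|S\|=\lceil|S|/p\rceil$.
\end{defin}

A single vertex has deficit $1$. The constraint of Theorem~\ref{th:turan} says that every
$\kappa$-set has deficit at least $j+1$. For $|S|=s$ and $v\notin S$,
\begin{equation}\label{eq:add}
f(S+v)=f(S)+\lfloor s\theta\rfloor+1-w(v,S).
\end{equation}

Let $\{x\}$ denote the fractional part of $x$. Let $z(s)$ count the integers
$0\le i\le s$ with $\{i\theta\}\le\{s\theta\}$. The sum
$\lfloor i\theta\rfloor+\lfloor(s-i)\theta\rfloor$ equals $\lfloor s\theta\rfloor$ for
these $i$, and is one less for the others. Summing over $i$ gives
\begin{equation}\label{eq:reflect}
2T(s+1)=(s+1)(\lfloor s\theta\rfloor+1)+z(s),\qquad
2T(s)=(s-1)(\lfloor s\theta\rfloor+1)+z(s).
\end{equation}
The usual averaging argument now takes the following form.

\begin{lem}\label{lem:down}
Let $c\ge1$ be an integer. If $|U|\ge2$ and $f(U)\le c$, then $f(U-v)\le c$ for some
$v\in U$.
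\end{lem}
\begin{proof}
Let $|U|=s+1$. By \eqref{eq:reflect} and $z(s)\le s+1$, the average of $w(U-v)$ over
$v\in U$ is
\[
\frac{s-1}{s+1}\,w(U)\ \ge\ \frac{s-1}{s+1}\bigl(T(s+1)-c\bigr)
=T(s)-c-\frac{z(s)-2c}{s+1}\ >\ T(s)-c-1 .
\]
The weights are integers, so the claim follows.
\end{proof}

\section{A bound between code distance, locality, storage cost, and length}\label{sec:bound}

We first extract a multigraph from a code that attains \eqref{eq:PD}. We then bound the
weight of a graph by cutting it into parts of deficit at most one.

\subsection{From codes to multigraphs}\label{sec:graph}

As in \cite{GHSY,PD}, choose $i_1,i_2,\dots$ with
$i_a\notin\Gamma(i_1)\cup\dots\cup\Gamma(i_{a-1})$, until the groups cover $[n]$. At least
$n_1$ groups are chosen. For a set $J$ of their indices, let
$\Gamma_J=\bigcup_{a\in J}\Gamma(i_a)$. The symbols $Y_{i_a}$, $a\in J$, can be computed
in increasing order of $a$ from the other symbols of $\Gamma_J$. Therefore
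\begin{equation}\label{eq:entropy}
H(Y_S)\le\alpha(|S|-|J|)\qquad\text{whenever }S\supseteq\Gamma_J .
\end{equation}
Taking $S=[n]$ shows that $k\le n-n_1$ for every code.

\begin{lem}\label{lem:graph}
Let $k>r$. If an $(n,r,d^*,M,\alpha)$-LRC exists, then there is a loopless multigraph with
$n_1$ vertices and at least $n_2$ edges, in which any $k_1$ vertices span at most $k_2$
edges.
\end{lem}
\begin{proof}
Let $J\subseteq[n_1]$ have size $k_1$. Suppose that $|\Gamma_J|<k+k_1$, and extend
$\Gamma_J$ to a set $S$ of size $k+k_1-1=n-d^*+1$. By \eqref{eq:entropy},
$H(Y_S)\le(k-1)\alpha<M$, which contradicts $d=d^*$. So $|\Gam_J|\ge k+k_1$, where
$\Gam_J$ is the union just considered.

Enlarge each of the first $n_1$ groups to size $r+1$, which preserves this inequality, and
take them as the vertices. For each symbol, join the groups that contain it by a path.
This creates at least $n_1(r+1)-n=n_2$ edges. A symbol that lies in $m\ge1$ groups of $J$
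creates at most $m-1$ edges inside $J$. Hence $J$ spans at most
$k_1(r+1)-(k+k_1)=k_2$ edges.
\end{proof}

\subsection{A lemma on parts with pairwise costs}

In the next lemma, each element of $\Omega$ should be thought of as a set of vertices,
with scaled size $s_a$ and deficit $f_a$. An edge of $B$ is an additional unit of deficit,
paid when both of its ends are selected.

\begin{lem}\label{lem:parts}
Let $B$ be a loopless multigraph on a finite set $\Omega$, and let $s_a$ and $f_a\le1$ be
integers, for $a\in\Omega$. For $I\subseteq\Omega$, let $B(I)$ count the edges inside
$I$, and put
\[
F(I)=\sum_{a\in I}f_a+B(I),\qquad h(I)=\sum_{a\in I}s_a-F(I).
\]
Call $I$ \emph{cheap} if $F(I)\le j$. If $h(I)\le W$ for every cheap set, then
$h(\Omega)\le\Lambda(F(\Omega))$.
\end{lem}

\begin{proof}
Take a counterexample with $|\Omega|+B(\Omega)$ as small as possible. Since
$h(\Omega)>W$, we have $F(\Omega)=j+t$ with $t\ge1$, and so $|\Omega|\ge2$. We will cover
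$\Omega$ by two cheap sets that have a large overlap.

\smallskip\noindent\underline{\it Step i) Reductions.}
Suppose that $f_a\le0$. If $a$ lies on an edge, delete that edge and increase $f_a$ by
one. This decreases no value of $F$. If $a$ is isolated, merge it into another element by
adding their values of $s$ and of $f$. Either operation preserves the hypothesis,
$F(\Omega)$ and $h(\Omega)$, contrary to minimality. So $f_a=1$ for all $a$.

Deleting $a$ lowers $F(\Omega)$, and changes $h(\Omega)$ by $1+\deg a-s_a$. By minimality,
$s_a\ge2+\deg a$. Summing over a set $C$ gives
\begin{equation}\label{eq:cover}
h(C)\ge F(C)+B(C,\Omega\setminus C).
\end{equation}

\smallskip\noindent\underline{\it Step ii) Growing cheap sets.}
A cheap set has $h\le W<\lambda j$. Hence, for $a\notin I$,
\begin{equation}\label{eq:grow}
I\text{ is cheap and }h(I)\ge\lambda\bigl(F(I+a)-1\bigr)
\quad\Longrightarrow\quad I+a\text{ is cheap}.
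\end{equation}
Let $\xi(I)=h(I)-\mu F(I)=\sum_{a\in I}s_a-\lambda F(I)$. Since $\Omega$ is a
counterexample, $\xi(\Omega)\ge\tau+1$. For $J\subseteq\Omega$, let $K(J)$ maximize $\xi$
among the supersets of $J$, and be minimal under inclusion subject to this.

Deleting any $a\in K(J)\setminus J$ lowers $\xi$, so
$s_a-1\ge\lambda(1+B(a,K(J)-a))$. For $A\subseteq K(J)\setminus J$, we sum over $A$ and
use $2\lambda-1\ge\lambda$ to get
\begin{equation}\label{eq:prepaid}
h(A)\ge\lambda\bigl(F(A)+B(A,K(J)\setminus A)\bigr).
\end{equation}
Add the elements of $K(J)\setminus J$ one at a time, starting from the empty set. By
\eqref{eq:grow} and \eqref{eq:prepaid}, the set $K(J)\setminus J$ is cheap. In particular,
$K(\emptyset)$ is cheap.

\smallskip\noindent\underline{\it Step iii) Complements of maximal cheap sets.}
Suppose that $K(J_0)$ is cheap. Let $I\supseteq K(J_0)$ be a maximal cheap set, and let
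$J=\Omega\setminus I$, which is nonempty. We claim that
\begin{equation}\label{eq:claim}
2F(J)\le t+1\qquad\text{and}\qquad K(J)\text{ is cheap}.
\end{equation}
Put $u=j-F(I)$. For $a\in J$, put $\gamma_a=B(a,I)$ and
$\psi_a=\lambda(1+\gamma_a)-s_a$. The maximality of $I$ gives $\gamma_a\ge u$. Adding $a$
to $K(J_0)$ does not increase $\xi$, and so $\psi_a\ge0$. Moreover,
\begin{equation}\label{eq:budget}
\sum_{a\in J}\psi_a+\lambda B(J)=\xi(I)-\xi(\Omega)
\le W-\mu(j-u)-\tau-1=\mu u-1 .
\end{equation}
It follows that $u\ge1$ and $B(J)\le u-1$. This gives
\[
F(J)=|J|+B(J)\le1+u(|J|-1).
\]
Indeed, equality holds for $|J|=1$, and otherwise we use $(|J|-2)(u-1)\ge0$. On the other
hand,
\[
F(J)=t+u-\sum_{a\in J}\gamma_a\le t-u(|J|-1).
\]
Adding these two inequalities proves the first part of \eqref{eq:claim}.

For the second part, start from the cheap set $A=K(J)\setminus J\subseteq I$, and add the
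elements of $J$ one at a time. Let $J'\subsetneq J$ be the set added so far. For any next
element $a$, we have $F((A\cup J')+a)-1\le F(A)+B(A,J)+|J'|+B(J'+a)$. If $J'=\emptyset$,
then \eqref{eq:prepaid} supplies the hypothesis of \eqref{eq:grow}. If $m=|J'|\ge1$, then
\eqref{eq:budget} gives
\begin{align*}
h(A\cup J')-h(A)
&\ge\sum_{b\in J'}(s_b-1-\gamma_b)-B(J')
=\sum_{b\in J'}\bigl(\mu(1+\gamma_b)-\psi_b\bigr)-B(J')\\
&\ge m\mu(1+u)-(\mu u-1)+\lambda B(J)-B(J')\\
&=\lambda\bigl(m+B(J)\bigr)+(m-1)(\mu u-1)-B(J')\\
&\ge\lambda\bigl(m+B(J)\bigr).
\end{align*}
The last step holds because $B(J')=0$ if $m=1$, and $B(J')\le\mu u-1$ in any case.
Together with \eqref{eq:prepaid}, this again supplies the hypothesis of \eqref{eq:grow}.
Thus $K(J)$ is cheap.

\smallskip\noindent\underline{\it Step iv) Two cheap sets.}
Apply Step iii) with $J_0=\emptyset$, and call the resulting sets $I_1,J_1$. By
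\eqref{eq:claim}, we may apply it again with $J_0=J_1$, and obtain $I_2,J_2$. Since
$J_1\subseteq I_2$, the sets $J_1$, $J_2$ and $C=I_1\cap I_2$ partition $\Omega$. By
\eqref{eq:cover} and \eqref{eq:claim},
\begin{align*}
2W\ge h(I_1)+h(I_2)&=h(\Omega)+h(C)+B(J_1,J_2)\\
&\ge h(\Omega)+F(\Omega)-F(J_1)-F(J_2)\ \ge\ h(\Omega)+j-1 .
\end{align*}
So $h(\Omega)\le2W+1-j\le\Lambda(F(\Omega))$, a contradiction.
\end{proof}

\subsection{Bounding the total weight and concluding the proof}

\begin{prop}\label{prop:upper}
Suppose that every $\kappa$-set in an integer-weighted graph has deficit at least $j+1$.
Then every set $U$ with $|U|\ge\kappa$ has $f(U)\ge j+1$ and
\begin{equation}\label{eq:main}
\|U\|-f(U)\le\Lambda(f(U)).
\end{equation}
\end{prop}

\begin{proof}
The first assertion follows by repeated use of Lemma~\ref{lem:down}. Suppose that
\eqref{eq:main} fails for some set of size at least $\kappa$, and let $V$ be a smallest
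such set. In this proof, $N=|V|$ and $g=\|V\|$. From $f(V)\ge j+1$ and the failure of
\eqref{eq:main} we get
\begin{equation}\label{eq:glarge}
g\ge X+2\qquad\text{and}\qquad g\ge2W+3 .
\end{equation}
In particular $N>p(X+1)\ge\kappa$, so every set $V-v$ satisfies \eqref{eq:main}. If
$p\nmid N-1$, then $\|V-v\|=g$, and Lemma~\ref{lem:down} gives a contradiction. Hence
$N=p(g-1)+1$. Similarly, no $v$ has $f(V-v)\le f(V)-1$. By \eqref{eq:add}, this means that
\begin{equation}\label{eq:degree}
w(v,V-v)\ge(N-1)\theta+1\qquad\text{for all }v\in V .
\end{equation}

\smallskip\noindent\underline{\it Step i) Maximal sets.}
Let $i\le j$ be an integer. Let $S\subseteq V$ be nonempty, with $s=|S|<p(W+i+1)$ and
$f(S)\le i$. Suppose that $f(S+v)>i$ for all $v\in V\setminus S$. We claim that $p\mid s$
and $f(S)=i$.

Put $e=i-f(S)$, $u=p\{s\theta\}$ and $x=\lfloor s/p\rfloor+1$. Then
$x\le W+i+1\le g-1$, and $N-s-2\ge p(g-1-x)\ge g-1-x$. By \eqref{eq:add}, every
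$v\in V\setminus S$ has $w(v,S)\le\lfloor s\theta\rfloor-e$. Summing \eqref{eq:degree}
over $S$ gives
\[
s\bigl((N-1)\theta+1\bigr)\le2\bigl(T(s)-i+e\bigr)+(N-s)\bigl(\lfloor s\theta\rfloor-e\bigr).
\]
By \eqref{eq:reflect}, this rearranges to
\[
u(g-1)+e(N-s-2)\le z(s)-1-2i .
\]
The fractional parts of $p$ consecutive multiples of $\theta$ are $0,1/p,\dots,(p-1)/p$,
in some order. So $z(s)\le(u+1)x$, and therefore
\[
(u+e)(g-1-x)\le x-1-2i .
\]
If $u+e\ge1$, then $g\le2(x-i)\le2W+2$, contrary to \eqref{eq:glarge}. This proves the
claim.

\smallskip\noindent\underline{\it Step ii) Sets of small deficit.}
We show that, for $S\subseteq V$,
\begin{equation}\label{eq:small}
f(S)\le j\quad\Longrightarrow\quad\|S\|-f(S)\le W .
\end{equation}
This is clear for the empty set. We prove by downward induction on $i\le j$ that a largest
nonempty $S$ with $f(S)\le i$, if there is one, has $|S|\le p(W+i)$. By Step i), it is
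enough to show that $|S|<p(W+i+1)$.

For $i=j$, we have $|S|<\kappa\le p(X+1)$, as required. For $i<j$, the induction
hypothesis gives $|S|\le p(W+i+1)$. If equality held, $S$ would be a largest set of
deficit at most $i+1$. Step i), applied with $i+1$, would then give $f(S)=i+1$, which is
false.

\smallskip\noindent\underline{\it Step iii) Cutting $V$ into parts.}
If $p\mid s$, then $T(s+m)=T(s)+T(m)+sm\theta$. So if $p$ divides $|S|$ and $R$ is
disjoint from $S$, then
\begin{equation}\label{eq:additive}
f(S\cup R)=f(S)+f(R)+\sum_{v\in R}\bigl(|S|\theta-w(v,S)\bigr).
\end{equation}
Start with $R=V$ and repeat the following. If $f(R)\le1$, take $R$ as the last part and
stop. Otherwise choose a nonempty $S\subsetneq R$ that is maximal subject to $f(S)\le1$,
and take it as the next part. Put $s=|S|$ and $R'=R\setminus S$. By \eqref{eq:add}, we
have $w(v,S)\le\lfloor s\theta\rfloor$ for $v\in R'$. If $p\mid s$, the terms of the sum
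in \eqref{eq:additive} are nonnegative on $R'$, and we continue with $R'$ in place of $R$.

If $p\nmid s$, we stop. In this case
\[
f(R)-f(S)-f(R')\ge\sum_{i=0}^{|R'|-1}
\bigl(\lfloor(s+i)\theta\rfloor-\lfloor i\theta\rfloor-\lfloor s\theta\rfloor\bigr)
\ge\left\lfloor\frac{|R'|}{p}\right\rfloor\ge\|R'\|-1 ,
\]
because each term is nonnegative, and equals $1$ when $\{i\theta\}=(p-1)/p$. If
$f(R')\le1$, take $R'$ as the last part. Otherwise discard $R'$. By the last display and
\eqref{eq:additive}, discarding it lowers $f(V)$ by at least $\|R'\|$, while it lowers
$\|V\|$ by at most $\|R'\|$.

In every case we obtain parts $S_1,\dots,S_\ell$, with $f_a=f(S_a)\le1$, whose union $V'$
violates \eqref{eq:main}. All parts except possibly the last two have size divisible by
$p$. Join $a$ and $b$ by $f(S_a\cup S_b)-f_a-f_b$ edges of $B$. We have shown that this
number is nonnegative. By \eqref{eq:additive}, the union $S_I$ of the parts indexed by $I$
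has $f(S_I)=F(I)$.

Put $s_a=\|S_a\|$ for $a<\ell$, and $s_\ell=\|V'\|-\sum_{a<\ell}s_a\le\|S_\ell\|$. Then
$\sum_{a\in I}s_a\le\|S_I\|$ for all $I$, with equality for $I=[\ell]$. By
\eqref{eq:small}, Lemma~\ref{lem:parts} applies. It shows that $V'$ satisfies
\eqref{eq:main}, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:turan}, and of Theorem~\ref{th:bound}]
Let $V$ be the whole $N$-set. By Proposition~\ref{prop:upper}, $f(V)=j+t$ with $t\ge1$,
and \eqref{eq:main} reads
\begin{equation}\label{eq:gt}
g\le g_t:=\max\{X+\lambda t,\ 2W+1+t\}.
\end{equation}
Since $g\ge X+1$, the least integer $t\ge1$ that satisfies \eqref{eq:gt} is the minimum
that appears in Definition~\ref{def:E}. Hence $w(V)=T(N)-j-t\le E(N,\kappa,\rho)$.
Theorem~\ref{th:bound} now follows from \eqref{eq:PD} and Lemma~\ref{lem:graph}.
\end{proof}

\section{Achievability of the Bound: Random LRCs}\label{sec:achieve}

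We convert a multigraph into a code by the standard choice of generic coefficients; compare
\cite{GHSY,Kh}. Let $r<k\le n-n_1$, and let $w$ be a loopless multigraph with $n_1$
vertices and $n_2$ edges. Form one repair group for each vertex. Each edge is a symbol
shared by the groups at its two ends. Fill each group up to size $r+1$ with private
symbols. This uses $n$ symbols, and each group has a private symbol because $n_2\le r$.
The union of a set $J$ of groups has size
\begin{equation}\label{eq:union}
|\Gamma_J|=|J|(r+1)-w(J).
\end{equation}

\begin{lem}\label{lem:code}
Let $\alpha\ge2n$ and $\ell\in\{k_1,k_1+1\}$. If $|\Gamma_J|\ge k+\ell$ whenever
$|J|=\ell$, then there is an $(n,r,d,M,\alpha)$-LRC with $d\ge n-k-\ell+2$.
\end{lem}
\begin{proof}
We work over $\mathbb F_{2^\alpha}$, which has more than $n2^n$ elements. A product of at
most $2^n$ nonzero polynomials of degree at most $n$ therefore takes a nonzero value.

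Let $\mathbf H$ be an $n_1\times n$ matrix whose rows are supported on the groups, with
independent indeterminates in these positions. For each set of columns, select a largest
nonzero minor, and assign values that keep all these minors nonzero. Then $\mathbf H$ has
rank $n_1$ and no zero column, so $\mathcal L=\ker\mathbf H$ has locality $r$. The rank of
a set of columns is the size of a largest matching between these symbols and the groups.
By the deficiency form of Hall's theorem, the projection of $\mathcal L$ to $S$ has
dimension
\[
|S|-\bigl(n_1-\operatorname{rank}\mathbf H_{[n]\setminus S}\bigr)
=|S|-\max_J\bigl(|J|-|\Gamma_J\setminus S|\bigr).
\]

Let $|S|=k+\ell-1$. If $|J|\ge\ell$, the hypothesis and the private symbols give
$|\Gamma_J|\ge k+|J|$. So the maximum is at most $\ell-1$, and the projection has dimension
at least $k$. For each such $S$, some $k\times k$ minor of $k$ generic vectors of
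$\mathcal L$, restricted to $S$, is a nonzero polynomial of degree $k$. Choose the vectors
so that all these minors are nonzero. Their span has $2^{k\alpha}\ge2^M$ words, locality
$r$, and distance at least $n-k-\ell+2$. Any $2^M$ of its words form the required code.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:achieve}]
We use the construction in Theorem~\ref{th:turan}, which is given in the next section.

For any multigraph with $n_2$ edges, \eqref{eq:union} shows that $k_1+1$ groups cover at
least $(k_1+1)(r+1)-r\ge k+k_1+1$ symbols. So Lemma~\ref{lem:code} gives $d\ge d^*-1$.
By Theorem~\ref{th:bound}, this is optimal when $n_2>E(n_1,k_1,k_2)$.

Now let $n_2\le E(n_1,k_1,k_2)$. Averaging over the $k_1$-sets of an optimal weighting
gives $E(n_1,k_1,k_2)\le k_2\binom{n_1}2/\binom{k_1}2$. So the second condition in
\eqref{eq:range} implies the first, and the weighting in Theorem~\ref{th:turan} is a
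multigraph. Delete edges until $n_2$ remain. Any $k_1$ groups then cover at least
$k_1(r+1)-k_2=k+k_1$ symbols. Lemma~\ref{lem:code} and \eqref{eq:PD} give $d=d^*$.
\end{proof}

\section{Optimal Overlaps: Explicit Constructions}\label{sec:explicit}

Let $t\ge1$ be the least integer that satisfies \eqref{eq:gt}, so that
$E(N,\kappa,\rho)=T(N)-j-t$. We build a seed on $g_t$ vertices, and lift it to slope
$\theta$ along the Euclidean algorithm.

\subsection{The seed}

Let $\phi(y)=\min\{j+1,\max\{0,y-W\}\}$. We need a weighting $w_0$ on a set $V_0$ of size
$g_t$ with
\begin{equation}\label{eq:seed}
|V_0|-w_0(V_0)=j+t,\qquad |S|-w_0(S)\ge\phi(|S|)\quad\text{for all }S\subseteq V_0 .
\end{equation}
For the second condition it suffices that $|S|-w_0(S)\ge0$ always, and that
$w_0(S)\le W$ whenever $|S|-w_0(S)\le j$. Below, edges have weight $1$ and other pairs have
weight $0$, unless stated otherwise.

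\smallskip\noindent\underline{\it Case i) $g_t=X+\lambda t$.}
Take $j+t$ disjoint paths, of which $\tau$ have $\lambda+1$ vertices and the others have
$\lambda$. Here $|S|-w_0(S)$ counts the components induced on $S$. If it is at most $j$,
then $S$ meets at most $j$ paths, so $w_0(S)\le\mu j+\tau=W$.

\smallskip\noindent\underline{\it Case ii) $g_t=2W+1+t$.}
Take two stars with $W$ leaves each, and $t-1$ isolated vertices. Give the pair of centers
the weight $1-j$. A set that contains both centers has $|S|-w_0(S)\ge j+1$. Any other set
induces a forest with at most $W$ edges.

\subsection{Lifting the seed}

For a positive fraction $\vartheta=a/b$ in lowest terms, let
$L_\vartheta(m)=\sum_{i=0}^{m-1}(\lceil i\vartheta\rceil-1)$. A \emph{$\vartheta$-model}
is an integer weighting $A$ on a set $V$ of size $bg_t$ such that
\begin{equation}\label{eq:model}
A(V)=L_\vartheta(|V|)+j+t,\qquad
A(S)\ge L_\vartheta(|S|)+\phi\bigl(\lceil|S|/b\rceil\bigr)\quad\text{for all }S\subseteq V.
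\end{equation}
By \eqref{eq:seed}, $A=1-w_0$ is a $1$-model. Its weights are at most $j$.

\begin{lem}\label{lem:lift}
Let $A$ be an $a/b$-model. Adding $1$ to every weight gives an $(a+b)/b$-model. Adjoining
$ag_t$ new vertices, with weight $1$ among them and weight $0$ to the old vertices, gives
an $a/(a+b)$-model.
\end{lem}
\begin{proof}
The first assertion holds because $L_{\vartheta+1}(m)=L_\vartheta(m)+\binom m2$.

For the second, summing over full periods gives $2L_{a/b}(by)=aby^2-(a+b+1)y$. Replacing
$b$ by $a+b$ therefore increases $L_{a/b}(bg_t)$ by $\binom{ag_t}{2}$, which is the weight
added. This proves the equality in \eqref{eq:model}.

Put $\delta_y=\phi(y+1)-\phi(y)\in\{0,1\}$ for integers $y\ge0$, and $\delta_y=0$ for
nonintegers. The lower bound in \eqref{eq:model} equals $\sum_{i<|S|}\eta_i$, where
$\eta_i=\lceil i\vartheta\rceil-1+\delta_{i/b}$. This sequence is nondecreasing, since
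$-1\le\eta_i\le\lfloor i\vartheta\rfloor\le\eta_{i+1}$. For an integer $x\ge0$, we have
$\eta_i<x$ exactly when $i\vartheta<x$, or when $i\vartheta=x$ and $\delta_{x/a}=0$. Hence
\[
\#\{i\ge0:\eta_i<x\}=\lfloor xb/a\rfloor+1-\delta_{x/a}.
\]
Replacing $b$ by $a+b$ increases this count by $x$. So the sequence $\eta'$ that belongs
to $a/(a+b)$ is the sorted merge of $\eta$ with $0,1,2,\dots$. A set of $m_1$ old and
$m_2$ new vertices has weight at least
\[
\sum_{i<m_1}\eta_i+\sum_{i<m_2}i\ \ge\sum_{i<m_1+m_2}\eta'_i ,
\]
as required.
\end{proof}

\subsection{Total weight and nonnegativity}

\begin{proof}[End of the proof of Theorem~\ref{th:turan}]
Let $c=\lfloor\theta\rfloor+1$ and $\vartheta=c-\theta=a/p$, so that $1\le a\le p$. Running
the subtractive Euclidean algorithm backwards reaches $a/p$ from $1/1$ by the two
operations of Lemma~\ref{lem:lift}. The first operation increases the numerator, so it is
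used at most $p-1$ times. We obtain a $\vartheta$-model $A$ on $pg_t\ge N$ vertices, with
all weights at most $j+p-1$.

Put $w=c-A$. Since $T(m)=c\binom m2-L_\vartheta(m)$, the deficit under $w$ is
$f(S)=A(S)-L_\vartheta(|S|)$. By \eqref{eq:model}, the whole set has deficit $j+t$, and
every $\kappa$-set has deficit at least $\phi(X+1)=j+1$. Repeated use of
Lemma~\ref{lem:down} leaves $N$ vertices of deficit at most $j+t$. It suffices to delete a
vertex of least weighted degree each time. The remaining weight is at least
$E(N,\kappa,\rho)$, which matches the upper bound.

Finally, every weight is at least $\lfloor\theta\rfloor-(p+j-2)$. By \eqref{eq:theta},
this is nonnegative when $\rho\ge(p+j-2)\binom\kappa2$. The last assertion of the theorem
follows from $p+j-2\le pj-1\le\kappa-2$.
\end{proof}

\begin{rem}
Let $r=60$, $k=283$ and $n_1=9$. Then $(k_1,k_2)=(5,17)$, $\theta=3/2$, $j=1$,
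$X=\lambda=2$, and $E(9,5,17)=61-1-2=58$. The weighting is nonnegative, because
$17\ge(p+j-2)\binom52$. So for $\alpha\ge2n$, the value $d^*=205$ is attained at $n=491$.
At $n=490$, where $n_2=59$, the largest distance is $d^*-1=203$. The recursive bound of
\cite{PLK}, in the form given in \cite{Kh}, does not detect this. Deleting vertices of
least degree only gives the edge counts $59,46,35,25,17$.
\end{rem}

\begin{rem}
Some restriction such as \eqref{eq:range} is needed. The two-star seed gives
$E(8,6,3)=5$. However, a multigraph with $8$ vertices and $5$ edges always has $6$ vertices
that span at least $4$ edges. To find them, delete an isolated vertex and then a vertex of
least degree. If no vertex is isolated, delete a component that consists of one edge.
\end{rem}

\section{Conclusions}

We gave an explicit length-dependent refinement of the distance bound of Papailiopoulos
and Dimakis, valid for vector and nonlinear codes. For $\alpha\ge2n$, it is the exact
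optimum whenever one of the remainders $k_2,n_2$ satisfies \eqref{eq:range}. Both results
come from an exact solution of the integer-weighted Tur\'an problem, in which two seeds
suffice: a balanced forest and a pair of stars. We do not settle the cases in which both
remainders are small and $n_2\le E(n_1,k_1,k_2)$, which include the girth problem noted
in \cite{Kh}. Nor have we tried to minimize the symbol size.

\end{document}
% Typesetting correction: in the proof of Lemma 2, \Gam_J should read \Gamma_J (twice).
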